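# SIMULTANEOUS INPUT DATA COLLECTION AND SIMULATION: EXACT BALANCE EQUATIONS FOR STATIC ALLOCATIONS AND THE PRICE OF SIMULTANEITY IN THE GAUSSIAN MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies ranking and selection when input data are collected while simulations run, with both budgets allocated statically. Wang and Zhou (2023) optimized a normal approximation to the error rate of a moving average of simulation outputs. We apply the moving average to the input data instead. For light-tailed inputs and outputs and nonlinear responses, we derive the exact exponential rate of false selection and balance equations that are necessary and sufficient for maximizing it. With exponential-family inputs, this rate is the Lagrangian dual of an upper bound for all consistent procedures, so it is optimal whenever the duality gap vanishes. In the Gaussian model with known variances, the gap is unavoidable: a simultaneous procedure that attains the bound on all gap-free pairs of designs cannot beat our rate on any pair. In that model we also find the sharp trade-off between efficiency and worst-case performance as the number of input parameters grows.

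## 1 INTRODUCTION

A simulation study that compares several designs consumes two resources. Real-world observations are needed to estimate the input distributions, and computing time is needed to estimate performance under them. The two activities can overlap, but early replications are then driven by input models that later data will revise.

Consider a manager who compares staffing plans while arrival data are still being recorded. One plan may be best for a range of arrival rates and deteriorate quickly beyond it. A false selection can then be caused by an unusual stretch of data that carries the simulation past this threshold. Gradients and variances at the true arrival rate do not describe such an event.

Wang and Zhou (2023) formulated this simultaneous allocation problem. Their main result, Theorem 2, characterizes an optimal allocation by Local Balance, Global Balance and input uncertainty (IU) Balance equations. Its objective comes from a central limit theorem for one estimator. This leaves open the true rate of the probability of false selection (PFS) and what other procedures can achieve. For static allocations we prove the following.

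1. Under light tails, simulating under a short window of recent data gives an explicit max–min rate $G$ (Theorem 1). Three exact balance equations characterize the allocations that maximize it (Theorem 2).
2. For exponential-family inputs, no consistent procedure exceeds the corresponding min–max value $U$, even if it receives all data in advance (Theorem 3). We have $G=U$ in the Gaussian model with convex performance differences, and in the smooth models of Lemma 2 when the designs are close.
3. In the Gaussian model with known variances, a simultaneous procedure that attains $U$ on every pair of designs with $G=U$ has rate at most $G$ on every pair (Theorem 4). Our procedure is therefore best in this class on all instances at once.
4. In the same model, a longer window guarantees $(1-\eta)U$ on gap-free instances and $\eta U$ on all instances, for any $\eta\in(0,1/2]$. With $d$ input parameters, no simultaneous procedure makes the two fractions sum to more than $1+O(d^{-1/4})$ (Theorem 5).

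In the affine Gaussian case, where the objective of Wang and Zhou (2023) is exact, our rate is strictly larger than theirs whenever IU affects the comparison. For nonlinear responses, their allocation can lose an arbitrarily large factor (Section 5).

### 1.1 Literature Review

Without IU, Glynn and Juneja (2004) found the exact PFS rate of a static allocation and its optimality conditions. Wu and Zhou (2017) divided one budget between data collection and subsequent simulation. For streaming data, Wu et al. (2024) studied the moving-average estimator later used by Wang and Zhou (2023). Wang and Zhou (2025) allowed several data budgets and optimized data collection and simulation in two separate steps, again through asymptotic normality. Large deviations were used by Wang and Zhou (2022), who simulate at fixed input realizations, and by Song and Kim (2025), who optimize the convergence rate of a posterior probability over a finite parameter set. To our knowledge, the frequentist PFS rate under continually re-estimated inputs has not been determined.

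Several of our ideas have precedents. Glynn and Lam (2018) drive simulations by separate sections of the input data to construct confidence intervals. Ling and Scarlett (2021) use recent blocks of observations, rather than a cumulative estimate, to relay a bit at the optimal rate. Our treatment of overlapping windows follows Hoeffding (1963). Theorem 3 adapts the usual change-of-measure argument; see Kaufmann et al. (2016). Theorem 4 is similar in form to the admissibility of uniform sampling for two Bernoulli arms (Wang et al. 2024), but it concerns where the simulator is run.

Like Theorem 2 of Wang and Zhou (2023), our results concern static allocations, and the optimal one depends on the instance. We claim no rate for procedures that learn the allocation. Even without IU, such procedures cannot in general match the static optimum on every instance (Goldberger 2026; Li and Wan 2026).

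## 2 PROBLEM STATEMENT

There are $K\ge2$ designs and $S$ input distributions with unknown parameter $\theta^c=(\theta^c_1,\dots,\theta^c_S)\in\mathbb R^d$. A replication of design $j$ under parameter $z$ returns an independent copy of $X_j(z)$ and no other information. Let $\mu_j(z)=\mathbb E X_j(z)$ and $\delta_{ji}=\mu_j-\mu_i$. An *instance* consists of $\theta^c$ and the laws of all $X_j(z)$. Whenever PFS is discussed, the best design $b=\arg\max_j\mu_j(\theta^c)$ is assumed unique.

**Assumption 1** (Input data) The observations $\zeta_{s,1},\zeta_{s,2},\dots$ are i.i.d. from $F_{\theta_s^c}$ and independent across $s$. A known function $D_s$ satisfies $\mathbb E D_s(\zeta_{s,1})=\theta_s^c$, and the moment generating function of $D_s(\zeta_{s,1})$ is finite near the origin.

**Assumption 2** (Simulation outputs)

(i) $\Lambda_j(\alpha,z)=\log\mathbb E e^{\alpha X_j(z)}$ is finite and continuous on $\mathbb R\times\mathbb R^d$.

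(ii) The closed convex hull of the support of $X_j(z)$ is a nondegenerate interval that does not depend on $j$ or $z$.

(iii) Uniformly over bounded sets of $\alpha$, the functions $\Lambda_j(\alpha,z)$ are either bounded in $z$ or $O(1+|z|)$. In the second case the moment generating functions in Assumption 1 are finite everywhere.

The bounded case covers simulators that first project $z$ onto a compact convex set of admissible parameters.

By the **Gaussian model** we mean the following class of instances. The data are $D_s(\zeta)=\zeta\sim\mathcal N(\theta^c_s,\Sigma_s)$, and the outputs are $X_j(z)\sim\mathcal N(\mu_j(z),\sigma_j^2)$. Here $\Sigma_s\succ0$ and $\sigma_j>0$ are known, $\theta^c\in\mathbb R^d$ is arbitrary, and the $\mu_j$ are arbitrary continuous functions of at most linear growth.

### 2.1 Sequential Resource Allocation

In each of $T$ stages we collect $n_s$ observations from distribution $s$, at cost $c_s$ each, and run $m_j$ replications of design $j$. The stage-wise budgets are $T_I$ and $T_S$. A *simultaneous procedure* chooses the parameter of each replication from the data of earlier stages and the outputs seen so far, possibly at random. At the end it ranks the designs and selects the first.

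Statements about procedures take $n_s,m_j$ to be positive integers. Rational allocations reduce to this case by merging stages, and real ones can be approximated by Lemma 1(c).

The *lower* and *upper rates* of a probability $p_T$ are the lower and upper limits of $-T^{-1}\log p_T$. If they agree, we call their value the *rate*. A *pair* $(j,i)$ always satisfies $\delta_{ji}(\theta^c)>0$, and $i\succ j$ denotes the event that $i$ is ranked above $j$.

Fix a window length $L$. For $t>L$, let $\hat\theta_t$ consist of the averages of $D_s(\zeta)$ over stages $t-L,\dots,t-1$. We rank the designs by

$$\hat\mu_j=\frac1{(T-L)m_j}\sum_{t=L+1}^T\sum_{r=1}^{m_j}X_j^r(\hat\theta_t).\tag{1}$$

Thus old data leave the input model, but every output is kept.

Let $I_s$ be the Cramér rate function of $D_s(\zeta_{s,1})$, and let $I(z)=\sum_sn_sI_s(z_s)$. For a pair $(j,i)$ define

$$H_{ji}(\lambda,z)=m_j\Lambda_j(-\lambda/m_j,z)+m_i\Lambda_i(\lambda/m_i,z),\qquad \Phi_{ji}(\lambda,z)=I(z)-H_{ji}(\lambda,z),$$

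$$G_{ji}=\sup_{\lambda\ge0}\inf_z\Phi_{ji}(\lambda,z),\qquad U_{ji}=\inf_z\sup_{\lambda\ge0}\Phi_{ji}(\lambda,z).\tag{2}$$

Always $G_{ji}\le U_{ji}$. We call the pair *gap-free* if equality holds. Subscripts are dropped when the pair is fixed.

**Lemma 1** Suppose Assumptions 1 and 2 hold and $n,m>0$.

(a) The supremum defining $G$ is attained at a unique $\lambda^*>0$, and $G>0$. There is a probability measure $\nu$ on the minimizers of $\Phi(\lambda^*,\cdot)$ with $\int\partial_\lambda H(\lambda^*,z)\,d\nu=0$. We call such a measure *critical*. It can be chosen to be supported on at most two points.

(b) If a point mass is critical, the pair is gap-free.

(c) $G$ is concave, continuous and positively homogeneous in $(n,m)$.

*Proof.* By convexity of perspective functions, $\Phi$ is concave and homogeneous in $(\lambda,n,m)$. Both properties pass to $\phi=\inf_z\Phi$ and then to $G$. Continuity follows once (a) shows that $G$ is finite.

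Write $\phi=\min\{n\cdot r-H(\lambda,z):r_s\ge I_s(z_s)\text{ for all }s\}$. We have $I(z)\to\infty$ as $|z|\to\infty$, and the growth is superlinear in the second case of Assumption 2(iii). Hence, locally in $(\lambda,n,m)$, the minimum may be restricted to a compact set of $(z,r)$. The derivative $\partial_\alpha\Lambda_j$ is jointly continuous, by Assumption 2(i) and convexity. Danskin's theorem (Bertsekas 1999, Proposition B.25) therefore gives the superdifferential

$$\partial\phi=\operatorname{conv}\{\nabla_{(\lambda,n,m)}\Phi(\lambda,z): z\text{ minimizes }\Phi(\lambda,\cdot)\}.\tag{3}$$

At $\lambda=0$ the only minimizer is $\theta^c$, so $\phi(0)=0$ and $\phi'(0)=\delta(\theta^c)>0$. Assumption 2(ii) gives $\phi(\lambda)\le-H(\lambda,\theta^c)\to-\infty$. Also, $\phi$ is strictly concave in $\lambda$, being an attained minimum of strictly concave functions. So it has a unique maximizer $\lambda^*>0$. By (3), zero lies between the values of $\partial_\lambda H(\lambda^*,\cdot)$ at two minimizers, which proves (a).

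If the point mass at $z$ is critical, then $U\le\sup_\lambda\Phi(\lambda,z)=\Phi(\lambda^*,z)=G$. □

**Theorem 1** (Exact Rate) Suppose Assumptions 1 and 2 hold, $L\to\infty$ and $L/T\to\eta\in[0,1)$. Under (1), $\mathbb P(i\succ j)$ has lower rate at least $(1-\eta)G_{ji}$ for every pair. If $\eta=0$, its rate is exactly $G_{ji}$, and

$$\lim_{T\to\infty}-\frac1T\log\mathrm{PFS}=\min_{i\ne b}G_{bi}.$$

*Proof.* Let $Y=(T-L)(\hat\mu_i-\hat\mu_j)$. Conditioning on the data gives $\mathbb Ee^{\lambda Y}=\mathbb E\exp\sum_tH(\lambda,\hat\theta_t)$. Windows whose indices are congruent modulo $L$ are independent. Hölder's inequality over the $L$ residue classes yields, for $\lambda\ge0$,

$$\mathbb P(Y\ge0)\le\Big(\mathbb Ee^{LH(\lambda,\hat\theta_{L+1})}\Big)^{(T-L)/L}.$$

We use the theorems of Cramér and Varadhan (Dembo and Zeitouni 1998, Corollary 6.1.6 and Theorem 4.3.1). They give $L^{-1}\log\mathbb Ee^{LF(\hat\theta_{L+1})}\to\sup(F-I)$ for every continuous $F$ with $\mathbb Ee^{2LF(\hat\theta_{L+1})}\le e^{O(L)}$. Assumption 2(iii) permits $F=H(\lambda^*,\cdot)$, for which the limit is $-G$. This proves the first claim.

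Now let $\eta=0$. Take a critical $\nu$ with masses $a$ and $1-a$ at $z^{(1)}$ and $z^{(2)}$, which may coincide. Fix $\lambda>\lambda^*$. Strict convexity gives $c:=\int\partial_\lambda H(\lambda,z)\,d\nu>0$.

Let $\epsilon>0$. Say that a block of $q$ stages has type $k$ if all its statistics $D_s(\zeta)$ are bounded by $B$ and their vector of averages is within $\epsilon$ of $z^{(k)}$. By Cramér's lower bound, we can fix $q$ and then $B$ so that type $k$ has probability at least $e^{-q(I(z^{(k)})+\epsilon)}$ for $k=1,2$.

Require the blocks that start before $aT$ to have type 1 and the others to have type 2. This event has probability at least $\exp\{-T(\int I\,d\nu+\epsilon)-O(1)\}$. On it, all $\hat\theta_t$ are bounded. Apart from $o(T)$ indices, they lie within $2\epsilon$ of $z^{(1)}$ for $t\le aT$ and within $2\epsilon$ of $z^{(2)}$ afterwards.

Given such data, tilt the outputs by $e^{\lambda Y}$. For small $\epsilon$ and large $T$, the tilted mean of $Y$ lies in $[cT/2,3cT/2]$, and the tilted variance is $O(T)$. Chebyshev's inequality gives

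$$\mathbb P(Y>0\mid\text{data})\ge\tfrac12\exp\Big\{\sum_tH(\lambda,\hat\theta_t)-2\lambda cT\Big\}.$$

Letting $T\to\infty$ and then $\epsilon\to0$ bounds the upper rate by $\int\Phi(\lambda,z)\,d\nu+2\lambda c$. This tends to $G$ as $\lambda\downarrow\lambda^*$. Finally, false selection is the union of the events $i\succ b$. □

The allocation problem with the exact rate is

$$\max_{n,m>0}\ \min_{i\ne b}G_{bi}\qquad\text{s.t.}\quad\sum_sc_sn_s=T_I,\quad\sum_jm_j=T_S,\quad n_s\ge\underline n\ \ \forall s.\tag{4}$$

Here $0\le\underline n<T_I/\sum_sc_s$ is an optional floor, similar to that of Song and Kim (2025). We allow it because an input with little influence may deserve no share of the budget.

Let $J_j=\alpha\,\partial_\alpha\Lambda_j-\Lambda_j$. This is the Kullback–Leibler (KL) divergence of the $\alpha$-tilt of $X_j(z)$ from $X_j(z)$. Write $\lambda_i$ for the multiplier $\lambda^*$ of the pair $(b,i)$. For a measure $\nu_i$ put

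$$\bar J_i=\int J_i\Big(\frac{\lambda_i}{m_i},z\Big)d\nu_i,\qquad\bar J_{b,i}=\int J_b\Big(-\frac{\lambda_i}{m_b},z\Big)d\nu_i,\qquad\bar I_{s,i}=\int I_s(z_s)\,d\nu_i.$$

**Theorem 2** Under Assumptions 1 and 2, a feasible allocation solves (4) if and only if there are critical measures $\nu_i$, $i\ne b$, such that

1. (**Local Balance**) $G_{bi}=G_{bk}$ for all $i,k\ne b$;
2. (**Global Balance**) $\displaystyle\sum_{i\ne b}\frac{\bar J_{b,i}}{\bar J_i}=1$;
3. (**IU Balance**) $\displaystyle\frac1{c_s}\sum_{i\ne b}\frac{\bar I_{s,i}}{\bar J_i}=\max_{s'}\frac1{c_{s'}}\sum_{i\ne b}\frac{\bar I_{s',i}}{\bar J_i}$ whenever $n_s>\underline n$.

A solution exists if $\underline n>0$. If the equations hold with point masses, the allocation also maximizes $\min_{i\ne b}U_{bi}$ over the feasible set, and the two optimal values agree.

**Remark 1.** Take the Gaussian model with affine $\mu_j$, and let $g(i,s)=\partial_{\theta_s}\delta_{bi}^\top\Sigma_s\partial_{\theta_s}\delta_{bi}$. Then

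$$\bar J_i=\frac{\lambda_i^2\sigma_i^2}{2m_i^2},\qquad\bar J_{b,i}=\frac{\lambda_i^2\sigma_b^2}{2m_b^2},\qquad\bar I_{s,i}=\frac{\lambda_i^2g(i,s)}{2n_s^2}.$$

For $\underline n=0$ we recover equations (5)–(7) of Wang and Zhou (2023), with both of their variance inflation factors replaced by one.

**Remark 2.** A critical measure with two atoms describes a false selection in which the data mislead in one way for part of the horizon and behave differently for the rest. Theorem 4 shows that this effect is not peculiar to (1).

*Proof.* Problem (4) is the concave problem of maximizing $\min_i\phi_{bi}(\lambda_i,n,m)$ jointly over the multipliers and the allocation. We have $\partial_{m_i}\Phi_{bi}=J_i$, $\partial_{m_b}\Phi_{bi}=J_b$ and $\partial_{n_s}\Phi_{bi}=I_s$.

For necessity, apply the Karush–Kuhn–Tucker conditions together with (3). They provide probability measures $\nu_i$ on the minimizers, constants $\beta,\gamma$, and weights $p_i\ge0$ that sum to one and vanish unless $G_{bi}$ is smallest. These satisfy

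$$p_i\int\partial_\lambda H_{bi}\,d\nu_i=0,\qquad p_i\bar J_i=\gamma,\qquad\sum_ip_i\bar J_{b,i}=\gamma,\qquad\sum_ip_i\bar I_{s,i}\le\beta c_s,\tag{5}$$

with equality in the last relation if $n_s>\underline n$. Every $\bar J_i$ is positive because $\lambda_i>0$. Thus $\gamma>0$ and $p_i=\gamma/\bar J_i>0$ for all $i$. So each $\nu_i$ is critical, and the three equations follow.

For sufficiency, take $p_i\propto1/\bar J_i$, so that (5) holds. Let $G^*$ be the common value of the $G_{bi}$. For any feasible $(n',m')$, concavity and criticality give

$$\sup_{\lambda\ge0}\int\Phi_{bi}(\lambda,z;n',m')\,d\nu_i\le G^*+\sum_s\bar I_{s,i}(n_s'-n_s)+\bar J_{b,i}(m_b'-m_b)+\bar J_i(m_i'-m_i).$$

By (5), the $p$-weighted average of the right sides is at most $G^*$. The left side is at least $G_{bi}(n',m')$, and it is at least $U_{bi}(n',m')$ if $\nu_i$ is a point mass. This proves sufficiency and the last assertion.

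For existence, Jensen's inequality gives $G_{bi}\le m_i\sup_\alpha\{\alpha\mu_b(\theta^c)-\Lambda_i(\alpha,\theta^c)\}$, and the supremum is finite by Assumption 2(ii). A similar bound holds with $m_b$. The continuous objective therefore tends to zero when any $m_j$ does, so its maximum is attained if $\underline n>0$. □

## 3 ALGORITHM

### 3.1 A Moving Window on the Input Data

Given the allocation, the procedure needs no gradients, densities or variance estimates.

**Algorithm 1** Simultaneous Allocation with a Data Window

**Input:** allocation $(n,m)$, horizon $T$, and window length $L$ with $L\to\infty$ and $L/T\to\eta$.

1. In stages $1,\dots,L$, collect input data.
2. In each stage $t>L$, compute $\hat\theta_t$ from the preceding $L$ stages. Run $m_j$ replications of each design $j$ under $\hat\theta_t$ while collecting new data.

**Output:** the ranking by (1).

### 3.2 When the Duality Gap Vanishes

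In the Gaussian model put $\|z\|^2=\sum_sn_sz_s^\top\Sigma_s^{-1}z_s$ and $V=\sigma_j^2/m_j+\sigma_i^2/m_i$. Then

$$\Phi(\lambda,z)=\tfrac12\|z-\theta^c\|^2+\lambda\delta(z)-\tfrac12V\lambda^2,\qquad U=\inf_z\Big\{\tfrac12\|z-\theta^c\|^2+\frac{\delta(z)_+^2}{2V}\Big\}.\tag{6}$$

**Lemma 2** A point mass is critical, and so the pair is gap-free, in each of the following cases.

(a) The model is Gaussian, and $\delta+\frac\beta2\|\cdot\|^2$ is convex for some $0\le\beta\le V/\delta(\theta^c)$.

(b) Assumptions 1 and 2 hold, the interval in Assumption 2(ii) is $\mathbb R$, each $\operatorname{Cov}D_s(\zeta_{s,1})$ is nonsingular, and $\Lambda_j,\Lambda_i$ are $C^2$ near $(0,\theta^c)$. Starting from any such instance, a constant is added to the outputs of design $i$ so that $\Delta=\delta(\theta^c)>0$ is sufficiently small.

*Proof.* (a) Every minimizer of $\Phi(\lambda^*,\cdot)$ has $\delta(z)\le\delta(\theta^c)$. Hence $V\lambda^*=\int\delta\,d\nu\le\delta(\theta^c)$, and $\Phi(\lambda^*,\cdot)$ is convex. Its minimizers form a convex set, on which $\partial_\lambda H$ has a zero by the intermediate value theorem.

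(b) The added constant changes $\Phi$ by a multiple of $\lambda$, so it does not affect the minimizers in $z$. As $\lambda\to0$ they approach $\theta^c$. Near that point $\nabla^2I$ is positive definite and $\nabla_z^2H(\lambda,\cdot)\to0$ uniformly. The minimizer is thus unique for small $\lambda$.

Let $H_0$ be $H(\cdot,\theta^c)$ for $\Delta=0$. It is strictly convex with minimum $H_0(0)=0$. The inequality $0<G\le\lambda^*\Delta-H_0(\lambda^*)$ then forces $\lambda^*\to0$ as $\Delta\to0$. □

## 4 OPTIMALITY OF ALGORITHM 1

### 4.1 An Upper Bound for Consistent Procedures

A procedure is *consistent* on a class of instances if, on each of them, it selects a suboptimal design with probability tending to zero.

**Theorem 3** Let each input family be a regular minimal exponential family with sufficient statistic $D_s$ and mean parameter $\theta_s$. Suppose a procedure is consistent on all instances satisfying Assumptions 1 and 2, or on the Gaussian model. On that class, its PFS has upper rate at most $\min_{i\ne b}U_{bi}$. This holds even if all data are available before simulation starts.

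*Proof.* Fix $i\ne b$, $\epsilon>0$ and $z$ with $\sup_\lambda\Phi(\lambda,z)<U+\epsilon$. Take $\lambda$ slightly above the maximizer of $\Phi(\cdot,z)$ on $[0,\infty)$. Then

$$\partial_\lambda H(\lambda,z)>0,\qquad I(z)+m_bJ_b(-\lambda/m_b,z)+m_iJ_i(\lambda/m_i,z)=\Phi+\lambda\,\partial_\lambda H<U+\epsilon.$$

Moving $z$ slightly toward $\theta^c$ preserves both inequalities and puts $z$ in the open mean parameter space. There $I_s(z_s)=\mathrm{KL}(F_{z_s}\|F_{\theta_s^c})$.

Let $Q$ be the instance with true parameter $z$ in which $X_b(y)$ and $X_i(y)$ are tilted by $-\lambda\chi(y)/m_b$ and $\lambda\chi(y)/m_i$. Here $\chi$ is continuous with values in $[0,1]$, equals one at $z$, and vanishes outside a small neighborhood of $z$. The instance $Q$ belongs to the class. Under it, design $i$ beats design $b$ by $\partial_\lambda H>0$.

By the chain rule, the KL divergence of the whole record under $Q$ from the record under the original instance is at most $T(U+2\epsilon)$. Data processing gives

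$$Q(b\text{ is not selected})\log(1/\mathrm{PFS})\le T(U+2\epsilon)+\log2.$$

The first factor tends to one by consistency. □

The bound is attained by collecting all data first and then simulating under the final estimate $\hat\theta$, which takes $2T$ stages. Indeed, the conditional Chernoff bound is $\exp\{T\inf_{\lambda\ge0}H(\lambda,\hat\theta)\}$. The infimum is nonpositive and upper semicontinuous in $\hat\theta$, so the expectation has lower rate at least $U$ (Dembo and Zeitouni 1998, Lemma 4.3.6).

On gap-free pairs, Algorithm 1 with $\eta=0$ achieves the same rate in $T$ stages. If the equations of Theorem 2 hold with point masses, it is optimal, up to rounding, over all consistent procedures and all feasible static allocations.

### 4.2 The Duality Gap Is Unavoidable

Call a simultaneous procedure *efficient* if $\mathbb P(i\succ j)$ has rate $U_{ji}$ for every gap-free pair of every instance in the Gaussian model. For $K=2$ this is a condition on PFS alone. By Theorem 1, Algorithm 1 with $\eta=0$ is efficient.

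**Theorem 4** In the Gaussian model, fix an allocation and an efficient simultaneous procedure. For every instance and every pair, $\mathbb P(i\succ j)$ has upper rate at most $G_{ji}$. Hence Algorithm 1 with $\eta=0$ has the largest PFS rate among efficient procedures on every instance.

The proof shows that efficiency forces a procedure to simulate near the mean of the most recent data. We first prepare two lemmas.

Fix an instance and designs $j,i$, and let $\delta=\delta_{ji}$. Rescale the outputs so that $V=1$, and choose coordinates in which $\|\cdot\|$ is the Euclidean norm $|\cdot|$. Put $\omega_k=\sigma_k^2/m_k$, so that $\omega_j+\omega_i=1$.

For continuous $y$ with $y-\delta$ bounded, let $[v,y]$ denote the instance with true parameter $v$ and responses $\mu_j+\omega_j(y-\delta)$ and $\mu_i-\omega_i(y-\delta)$. The other responses are unchanged. In this instance the performance difference of $j$ and $i$ is $y$.

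Fix $a\in(0,1)$. A *switching law* $\mathbb A$ generates the first $\lfloor aT\rfloor$ stages from $[v_1,y_1]$ and the rest from $[v_2,y_2]$. The second instance may depend on the first phase, provided that $v_2$ and $y_2-\delta$ are bounded by a fixed constant.

Let $\pi_1,\pi_2$ be the empirical distributions of the parameters at which $j$ and $i$ are simulated in the two phases. A replication of design $k$ receives weight proportional to $\omega_k/m_k$. For $Q=[v,y]$ define

$$2\,\mathcal C(Q)=a\Big(|v_1-v|^2+\int(y_1-y)^2d\pi_1\Big)+(1-a)\Big(|v_2-v|^2+\int(y_2-y)^2d\pi_2\Big).$$

**Lemma 3** For any events $E_T$, any constant $c$ and any $\epsilon>0$,

$$Q(E_T)\ge e^{-T(c+\epsilon)}\big[\mathbb A(E_T,\ \mathcal C(Q)\le c)-o(1)\big].$$

*Proof.* A stage of data contributes KL divergence $\frac12|v_1-v|^2$ in the first phase. A replication of design $k\in\{j,i\}$ at $z$ contributes $\frac{\omega_k}{2m_k}(y_1-y)^2(z)$. The second phase is analogous. Thus $\log(d\mathbb A/dQ)$ equals $T\mathcal C(Q)+O(1)$ plus an $\mathbb A$-martingale with variance $O(T)$. Apply Chebyshev's inequality and change measure. □

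Given a constant $C_0>0$, let $R=8(2C_0+1)$. Let $\chi_\tau:\mathbb R^d\to[0,1]$ be continuous, equal to one for $|z|\le R\tau$ and equal to zero for $|z|\ge2R\tau$. Write $\langle f\rangle_\tau=\chi_\tau f+(1-\chi_\tau)\delta$.

**Lemma 4** Let $f$ be affine with gradient $g$ and $|f-\delta|\le C_0(1+|z|)$. Let $w$ satisfy $f(0)f(w)<0$, and let $\tau>\max\{1,|w|,2|f(w)|,|w|^2/(2|f(0)|)\}$. Put

$$\ell(z)=\Big(\tau-\frac{|z-w|^2}{2\tau}\Big)_+,\qquad Q^\pm=[\,w\pm\tau g,\ \langle f\rangle_\tau\pm\ell\,],\qquad u^\pm=\frac{\tau^2}2(1+|g|^2)\pm\tau f(w).$$

Then $(j,i)$ is a gap-free pair of $Q^+$ with $U=u^+$, and $(i,j)$ is a gap-free pair of $Q^-$ with $U=u^-$.

*Proof.* For $|z|\ge R\tau$ we have $|z-w|^2/(2\tau)\ge R|z|/8\ge\tau+|f-\delta|(z)$. Hence, for all $z$,

$$\pm\langle f\rangle_\tau(z)+\ell(z)\ge\pm f(z)+\tau-\frac{|z-w|^2}{2\tau},$$

with equality on the segment from $0$ to $w$. Substitution in (6) gives $\Phi(\tau,z)\ge u^\pm$, with equality on that segment.

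On the segment, $\partial_\lambda\Phi(\tau,z)=\pm f(z)-|z-w|^2/(2\tau)$. This has opposite signs at the endpoints, so it vanishes at some $z^*$. Then $(\tau,z^*)$ is a saddle point, and $G=U=u^\pm>0$. By (6), $U>0$ also shows that the designs are ordered as claimed. □

*Proof of Theorem 4.* For gap-free pairs the claim holds by definition. Otherwise, Lemma 1 gives a critical measure with masses $a,1-a\in(0,1)$ at distinct points $z^{(1)},z^{(2)}$. Translate so that $z^{(1)}=0$. The numbers $x_k=\delta(z^{(k)})-\lambda^*$ are nonzero by Lemma 1(b), and

$$ax_1+(1-a)x_2=0,\qquad 2G=a|\theta^c|^2+(1-a)|z^{(2)}-\theta^c|^2+(\lambda^*)^2.\tag{7}$$

All affine functions below, including the constant $x_1$, have $f(0)=x_1$ and uniformly bounded gradients. One constant $C_0$ therefore serves for all of them.

By efficiency and Lemmas 3 and 4, every switching law satisfies, for every $\epsilon>0$,

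$$\mathbb A\big(i\succ j,\ \mathcal C(Q^+)\le u^+-\epsilon\big)\to0,\qquad\mathbb A\big(j\succ i,\ \mathcal C(Q^-)\le u^--\epsilon\big)\to0.\tag{8}$$

We also use $\psi_w=\tau^2-\ell^2$, which satisfies

$$\psi_w(z)\ge|z-w|^2-\frac{|z-w|^4}{4\tau^2},\qquad\psi_w(z)\ge\min\Big\{\frac{|z-w|^2}2,\tau^2\Big\}.\tag{9}$$

The first bound is an equality where $\ell>0$. Below, $o_P(1)$ refers to $T\to\infty$ with all other parameters fixed.

*Step 1: in the first phase the procedure simulates near $0$.* Let the first phase be $[0,\langle x_1\rangle_\tau]$. Take any $w$ with $|w|=M\ge1$. Set $g=(x_2-x_1)w/M^2$ and $f(z)=x_1+g\cdot z$, so that $f(w)=x_2$. Let $\tau\ge10M$ be large enough for Lemma 4. Put $h(z)=\chi_\tau(z)\,g\cdot z$ and $\Gamma=1+|g|^2$. Let the second phase be

$$[\,w+\xi g,\ \langle f\rangle_\tau+\xi\ell/\tau\,],\qquad\xi=\frac{a}{(1-a)\Gamma\tau}\int h\ell\,d\pi_1.$$

The variable $\xi$ is bounded and is determined by the first phase. Since $\ell\le\tau$,

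$$2\,\mathcal C(Q^\pm)\le a\Big(|w\pm\tau g|^2+\int(h\pm\ell)^2d\pi_1\Big)+(1-a)\Gamma(\tau\mp\xi)^2.$$

Subtract $2u^\pm$. The terms carrying the sign $\pm$ cancel, by (7) and the choice of $\xi$. Moreover, $(1-a)\Gamma\xi^2\le\frac{a^2}{1-a}\int h^2d\pi_1$. For both signs we obtain

$$2\big(\mathcal C(Q^\pm)-u^\pm\big)\le-a\int\Big(\psi_w-M^2-\frac{h^2}{1-a}\Big)d\pi_1.$$

One of the events $i\succ j$ and $j\succ i$ occurs, so (8) shows that the integral is at most $o_P(1)$.

Because the procedure is simultaneous, the law of $\pi_1$ does not depend on $w$. We may therefore average the conclusions for $w$ and $-w$, which have the same $h^2$. We claim that

$$\tfrac12(\psi_w+\psi_{-w})(z)-M^2\ge\tfrac1{16}\min\{|z|^2,\tau^2\}-2M^4/\tau^2.$$

For $|z|\le\tau/2$, use the first bound in (9) and $|z\pm w|^4\le8|z|^4+8M^4$. For $|z|>\tau/2$, the second bound gives $\psi_{\pm w}\ge0.08\tau^2$, while $M^2\le0.01\tau^2$.

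Next, $h^2\le4R^2(x_2-x_1)^2M^{-2}\min\{|z|^2,\tau^2\}$. Fix $M$ so large that $h^2/(1-a)\le\frac1{32}\min\{|z|^2,\tau^2\}$. Then, for all large $\tau$,

$$\int\min\{|z|^2,\tau^2\}\,d\pi_1\le64M^4/\tau^2+o_P(1).\tag{10}$$

Let $y$ be continuous with $y-\delta$ bounded, and let $\epsilon>0$. The function $(\langle x_1\rangle_\tau-y)^2$ differs from its value at $0$ by at most $\epsilon/2+C\min\{|z|^2,\tau^2\}$, where $C$ does not depend on $\tau$. By (10), for all sufficiently large $\tau$,

$$\Big|\int(\langle x_1\rangle_\tau-y)^2d\pi_1-(x_1-y(0))^2\Big|\le\epsilon\quad\text{with probability tending to one.}\tag{11}$$

*Step 2: in the second phase it simulates near $z^{(2)}$ and ranks $i$ above $j$.* Now take $w=z^{(2)}$ and $\epsilon\in(0,1)$. Let $f$ be affine with gradient parallel to $w$, $f(0)=x_1$ and $f(w)=x_2-\epsilon/\tau$. Lemma 4 applies for large $\tau$. Let $\mathbb A$ switch from $[0,\langle x_1\rangle_{\tau'}]$ to $[w,\langle f\rangle_\tau]$. Expanding the squares and using (7) gives

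$$2\big(\mathcal C(Q^\pm)-u^\pm\big)=(1-a)\Big(\pm2\epsilon-\int\psi_w\,d\pi_2\Big)+\frac{a|w|^4}{4\tau^2}+ae^\pm,$$

where $e^\pm=\int(\langle x_1\rangle_{\tau'}-\langle f\rangle_\tau\mp\ell)^2d\pi_1-\ell(0)^2$.

Choose $\tau$ large. Then choose $\tau'$ large, using (11) with $y=\langle f\rangle_\tau\pm\ell$ and with $y=\delta$. With probability tending to one, the last two terms sum to at most $(1-a)\epsilon$ in absolute value, and

$$\int(\langle x_1\rangle_{\tau'}-\delta)^2d\pi_1\le(\lambda^*)^2+\epsilon.\tag{12}$$

On this event, $\mathcal C(Q^-)\le u^--(1-a)\epsilon/2$. The second part of (8) gives $\mathbb A(i\succ j)\to1$. The first part then gives $\int\psi_w\,d\pi_2\le3\epsilon+o_P(1)$.

*Step 3: return to the given instance.* The functions $\langle f\rangle_\tau-\delta$ are equicontinuous at $w$, where they equal $-\lambda^*-\epsilon/\tau$. They are bounded in absolute value by $C_0(1+\min\{|z|,2R\tau\})$. By (9), for every $\beta>0$ there is thus a constant $C_\beta$, independent of $\epsilon$ and $\tau$, with

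$$(\langle f\rangle_\tau-\delta)^2\le(\lambda^*+\epsilon)^2+\beta+C_\beta\psi_w.$$

Combine this with (7), (12) and Step 2. With $\mathbb A$-probability tending to one, $i\succ j$ and

$$2\,\mathcal C([\theta^c,\delta])\le2G+\beta+(2\lambda^*+1+4C_\beta)\epsilon.$$

Apply Lemma 3, and let $\epsilon\to0$ and then $\beta\to0$. □

### 4.3 Trading Efficiency for Robustness through η

A procedure can improve on $G$ if it gives up efficiency. For $0<\rho\le\kappa$, say that a procedure has *guarantee* $(\kappa,\rho)$ if the lower rate of its PFS in the Gaussian model is

- at least $\rho\min_{i\ne b}U_{bi}$ on every instance, and
- at least $\kappa\min_{i\ne b}U_{bi}$ whenever all pairs $(b,i)$ are gap-free.

**Theorem 5** Consider the Gaussian model with any fixed allocation.

(a) Algorithm 1 with $\eta\in(0,1/2]$ has guarantee $(1-\eta,\eta)$.

(b) If $d>256$, every guarantee of a simultaneous procedure satisfies $\kappa+\rho\le(1-4d^{-1/4})^{-1}$.

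In particular, the largest fraction of $U$ that can be guaranteed on all instances in all dimensions is exactly $1/2$.

*Proof.* (a) Theorem 1 gives the fraction $1-\eta$. For the other fraction, fix a pair and let $Z=\max_t\frac12\|\hat\theta_t-\theta^c\|^2$. If $Z<U$, then (6) gives $\delta(\hat\theta_t)\ge\sqrt{2V(U-Z)}$ for all $t$. The conditional probability of $i\succ j$ given the data is therefore at most $e^{-(T-L)(U-Z)_+}$.

For $0<\eta'<\eta$ and large $T$, this is at most $e^{-\eta'T(U-Z)}$. Since $L\|\hat\theta_t-\theta^c\|^2\sim\chi_d^2$,

$$\mathbb P(i\succ j)\le T(1-\eta'T/L)^{-d/2}e^{-\eta'TU}.$$

Let $\eta'\uparrow\eta$.

(b) Use the notation of Section 4.2 with $(j,i)=(1,2)$. Start from $\mu_1=\mu_2=0$, and let all other responses equal a negative constant so low that they do not affect $\min_iU_{bi}$ below. Put $r=d^{-1/4}<1/4$. The instance $Q=[0,-1]$ has best design 2, all its pairs are gap-free, and $\min_iU_{bi}=1/2$.

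For each coordinate vector $e_k$, let $B_k=\{z:|z-re_k|^2<(1-r)r^2\}$. Choose a continuous $y_k$ with values in $[-1,r]$ that equals $-1$ outside $B_k$ and equals $r$ where $|z-re_k|^2\le(1-2r)r^2$. The instance $P_k=[re_k,y_k]$ has best design 1, and (6) gives $\min_iU_{bi}\ge(1-2r)r^2/2$.

If $z\in B_k$, then $e_k\cdot z>(|z|^2+r^3)/(2r)\ge\sqrt r\,|z|$. So no point lies in more than $1/r$ of the balls, and $\pi_1(B_k)\le1/(rd)=r^3$ for some $k$.

Fix $a\in(0,1)$ and generate the first phase from $Q$. For some fixed $k$, the event $\pi_1(B_k)\le r^3$ has probability at least $1/d$ for infinitely many $T$. Generate the second phase from this $P_k$. On that event,

$$2\,\mathcal C(P_k)\le a\big(r^2+(1+r)^2r^3\big)\le ar^2(1+2r),$$

$$2\,\mathcal C(Q)\le(1-a)\big(r^2+(1+r)^2\big)\le(1-a)(1+3r).$$

The selected design is wrong under $P_k$ or under $Q$. Lemma 3 therefore gives $\rho(1-2r)\le a(1+2r)$ or $\kappa\le(1-a)(1+3r)$. Hence, for every $a\in(0,1)$, either $\rho(1-4r)\le a$ or $\kappa(1-4r)\le1-a$. This forces $(\kappa+\rho)(1-4r)\le1$. □

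## 5 EXAMPLES

### 5.1 Comparison Baseline

All examples use the Gaussian model and are computed in closed form. Write $\Delta=\delta_{bi}(\theta^c)$ and $W=\sum_sg(i,s)/n_s$, with the gradients in $g(i,s)$ taken at $\theta^c$. With drop rate $\eta_0\in[0,1)$, the pairwise rate used by Wang and Zhou (2023) is

$$\frac{\Delta^2}{2(\lambda_IW+\lambda_SV)},\qquad\lambda_I=\frac2{1-\eta_0}+\frac{2\eta_0\ln\eta_0}{(1-\eta_0)^2}>1,\qquad\lambda_S=\frac1{1-\eta_0}.\tag{13}$$

### 5.2 Results

1. **Affine responses.** The baseline estimator is then exactly normal, so (13) is its true rate. By (6), Algorithm 1 with $\eta=0$ has rate $G=U=\Delta^2/(2(W+V))$. If $W>0$, this is strictly larger for every allocation and every drop rate. At $\eta_0=0.25$, one of the values used in their experiments, the ratio lies between $\lambda_S\approx1.33$ and $\lambda_I\approx1.43$.

2. **The approximate equations can lose an unbounded factor.** Let $K=S=2$ and $\theta^c=0$, with unit variances and costs. For $0<\epsilon\le1$ let
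$$\delta(z)=1+z_1+\epsilon z_2-\frac{4z_2^2}{1+z_2^2}.$$
The IU Balance equation of the baseline prescribes $n_2=\epsilon n_1$. Since $\delta(0,-1)<0$, this allocation has $U\le n_2/2\le\epsilon T_I/2$, which bounds the rate of every consistent procedure that uses it. On the other hand, $\delta(z)\ge1-|z_1|-3|z_2|$ gives $G\ge\frac12(1/n_1+9/n_2+V)^{-1}$ for every allocation. The optimal value of (4) is therefore bounded away from zero as $\epsilon\to0$.

3. **A positive duality gap.** Let $K=2$, $d=1$, $\theta^c=0$, $\|z\|=|z|$ and $V=1$. For $k>0$, take the threshold response $\delta(z)=\min\{1,\,1+k(1-z)\}$. Then $U=1/2$ and
$$G=\sup_{\lambda\ge0}\min\Big\{\lambda-\frac{\lambda^2}2,\ (1+k)\lambda-\frac{(1+k^2)\lambda^2}2\Big\}=\begin{cases}1/2,&k\le2,\\ 2(k-1)/k^2,&k>2.\end{cases}$$
Simultaneity costs nothing for $k\le2$. For $k>2$, every efficient procedure retains at most the fraction $4(k-1)/k^2$ of $U$. Algorithm 1 with $\eta\in(0,1/2]$ retains at least the fraction $\eta$ for every $k$.

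## REFERENCES

Bertsekas, D. P. 1999. *Nonlinear Programming*. 2nd ed. Belmont, Massachusetts: Athena Scientific.

Dembo, A., and O. Zeitouni. 1998. *Large Deviations Techniques and Applications*. 2nd ed. New York: Springer.

Glynn, P., and S. Juneja. 2004. "A Large Deviations Perspective on Ordinal Optimization". In *Proceedings of the 2004 Winter Simulation Conference*.

Glynn, P. W., and H. Lam. 2018. "Constructing Simulation Output Intervals under Input Uncertainty via Data Sectioning". In *Proceedings of the 2018 Winter Simulation Conference*.

Goldberger, M. 2026. "Fundamental Limitations of Fixed-Budget Best-Arm Identification". *arXiv:2607.11635*.

Hoeffding, W. 1963. "Probability Inequalities for Sums of Bounded Random Variables". *Journal of the American Statistical Association* 58(301):13–30.

Kaufmann, E., O. Cappé, and A. Garivier. 2016. "On the Complexity of Best-Arm Identification in Multi-Armed Bandit Models". *Journal of Machine Learning Research* 17(1):1–42.

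Li, Z., and Y. Wan. 2026. "Large Deviations in Ranking and Selection: Limits and Value of Targeting Rate-Optimal Sample Allocations". *arXiv:2611.41669*.

Ling, Y. H., and J. Scarlett. 2021. "Optimal Rates of Teaching and Learning Under Uncertainty". *arXiv:2104.06565*.

Song, E., and T. Kim. 2025. "Optimizing Input Data Collection for Ranking and Selection". *arXiv:2502.16659*.

Wang, P.-A., K. Ariu, and A. Proutiere. 2024. "On Universally Optimal Algorithms for A/B Testing". In *Proceedings of the 41st International Conference on Machine Learning*.

Wang, Y., and E. Zhou. 2022. "Optimal Computing Budget Allocation for Data-driven Ranking and Selection". *arXiv:2209.11809*.

Wang, Y., and E. Zhou. 2023. "Input Data Collection versus Simulation: Simultaneous Resource Allocation". In *Proceedings of the 2023 Winter Simulation Conference*.

Wang, Y., and E. Zhou. 2025. "Ranking and Selection with Simultaneous Input Data Collection". *arXiv:2503.11773*.

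Wu, D., Y. Wang, and E. Zhou. 2024. "Data-Driven Ranking and Selection Under Input Uncertainty". *Operations Research*. doi:10.1287/opre.2022.2375.

Wu, D., and E. Zhou. 2017. "Ranking and Selection under Input Uncertainty: A Budget Allocation Formulation". In *Proceedings of the 2017 Winter Simulation Conference*, 2245–2256.
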